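# The Shot Complexity of Adversarial Entanglement Tests with a One-Bit Discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum generative adversarial network can test a property of an unknown state: one restricts the generator to states with that property and observes whether training reaches equilibrium. Du, Hsieh and Tao proposed this method for entanglement, and suggested an exponential advantage over tomography because the discriminator reads only one bit per copy. We determine how many copies such a test needs. Cut an $N$-qubit pure state into two parts, the smaller of dimension $d$, and let $r\le d/2$. For every sufficiently small constant $\epsilon$, distinguishing states of Schmidt rank at most $r$ from states $\epsilon$-far from them takes $dr^2$ adaptive two-outcome single-copy measurements, up to a factor polynomial in $N$. The lower bound allows measurements acting on both parts. For a balanced cut and a generator with free local gates and $c<N/2$ CNOT gates across the cut, the cost is $2^{N/2+2c}$ up to the same factor. It reaches $2^{3N/2}/\mathrm{poly}(N)$, whereas tomography with all qubits read out needs only $O(2^N)$ copies.

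## I. Introduction

Deciding one property of a quantum state ought to be cheaper than reconstructing the state. Joint measurements on several copies often make it so. Near-term devices usually hold one copy at a time, and many variational algorithms read only one qubit of that copy.

Quantum generative adversarial networks (QuGANs) [2] are often built in this way. Du, Hsieh and Tao [1] turned them into a general method for testing properties. Their main example removes from the generator every CNOT gate that crosses a cut, so that equilibrium is attainable only for a product target. An adversarial entanglement detector was later demonstrated experimentally [3]. Because the loss is estimated by a two-outcome measurement, [1] argues that the number of measurements does not depend on the size of the state.

That is true of one evaluation of the loss, but it leaves two questions. First, how many shots does the whole test need under the best possible training rule? Second, how does this number grow as the generator becomes more expressive? We answer both, at constant accuracy and up to $\mathrm{poly}(N)$ factors, for generators with a limited number of gates across the cut. These generators test the Schmidt rank.

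Our results are the following, where $d$ is the dimension of the smaller side and $r\le d/2$.

- **Lower bound.** At sufficiently small constant distance, every adaptive test of Schmidt rank $r$ that reads one bit per copy needs $dr^2/\mathrm{poly}(N)$ shots. The optimizer and the discriminator circuit are unrestricted.
- **Matching training method.** At constant distance, $O(dr^2)$ shots suffice. The discriminator is a rank-one projector on the smaller side.
- **Comparison with tomography.** For a balanced cut at constant distance, the product test of [1] takes $\Theta(2^{N/2})$ shots when optimally trained. With between $N/4+O(\log N)$ and $N/2-1$ crossing CNOT gates, every one-bit test uses more copies than tomography with full readout.

### A. Related Works

With collective measurements, $O(r^2/\epsilon^2)$ copies test Schmidt rank in any dimension [4], [5], [6]. Lower bounds for that model appear in [7], [8], and [7] also treats few-copy tests with perfect completeness. With unrestricted single-copy measurements, the case $r=1$ of a $d\times d$ system takes $\Theta(\sqrt d)$ copies at constant distance [9], [10], [11].

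Measurements with few outcomes have been studied for tomography [12] and for non-adaptive certification [13]. Related limitations hold for sign queries [14] and statistical queries [15]. The usual argument compares a random target with the maximally mixed state through a second moment, and our Proposition 2 is of this type. Such a comparison cannot give more than $O(dr)$, because a random $\pm1$ observable has bias of order at least $(dr)^{-1/2}$ on a marginal of rank $r\le d/2$. To reach $dr^2$ we must control a discriminator that has already learned a good deal about the target. To our knowledge, neither our lower bound nor our upper bound of order $dr^2$ was known.

Several ingredients are borrowed. Moment-matched weights come from classical support-size lower bounds [16], [17], and we combine them with Lindeberg replacement and a leave-one-out argument. Liu [18] uses a different interpolation between ensembles for adaptive single-copy moment estimation. Our training method combines a Gaussian sketch, an update in the style of Oja [19], and Hutchinson's trace estimator [20].

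Section II defines the model. Sections III and IV present the lower bound and the training method. Section V gives applications, and Section VI concludes. The main proofs are in the supplemental materials (SM).

## II. Adversarial Entanglement Tests and Their Shot Complexity

Let the target $|\psi\rangle$ be a pure state of $N=N_A+N_B$ qubits, with $1\le N_A\le N_B$. Write
$$d=d_A=2^{N_A},\qquad d_B=2^{N_B},\qquad D=2^N .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its marginal $\rho_A$, and put $\tau_r(\psi)=\sum_{i>r}\lambda_i$. By the Eckart–Young theorem, the trace distance from $\psi$ to the nearest pure state of Schmidt rank at most $r$ is $\sqrt{\tau_r(\psi)}$.

Consider a generator with arbitrary gates inside each part and at most $c\le N_A$ CNOT gates across the cut. It produces exactly the states of Schmidt rank at most $r=2^c$. Indeed, a CNOT at most doubles the rank. Conversely, one can prepare the Schmidt coefficients on $c$ qubits, apply $c$ crossing CNOTs, and rotate locally.

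A discriminator is an effect $0\preceq M\preceq I$. For a generated state $\phi$, the loss of [1] is
$$\mathcal L(\phi,M)=\tfrac12\langle\psi|M|\psi\rangle+\tfrac12\langle\phi|(I-M)|\phi\rangle .$$
Helstrom's formula gives
$$\max_\phi\min_M\mathcal L(\phi,M)=\tfrac12-\tfrac12\sqrt{\tau_r(\psi)} .$$
Deciding whether this value is $1/2$ or at most $(1-\epsilon)/2$ is therefore the following task.

**Definition 1.** A *one-bit protocol* with $n$ shots measures $n$ copies of $\psi$ in turn, each with a two-outcome POVM, and keeps only the outcomes. Each POVM may depend on a random seed and on all earlier outcomes. The *shot complexity* $n^*(r,\epsilon)$ is the least $n$ for which such a protocol accepts whenever $\tau_r(\psi)=0$ and rejects whenever $\tau_r(\psi)\ge\epsilon^2$, each with probability at least $2/3$.

This model contains the QuGAN of [1] under every training rule. Shots on generated states, gates and classical computation are all free. The model does not contain the fault-tolerant QMMW algorithm of [1], which has coherent access to the circuit preparing the target.

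## III. A Lower Bound for Every Training Rule

**Theorem 1.** *There are absolute constants $C,\epsilon_0>0$ such that, for every cut, every $1\le r\le d/2$ and every $0<\epsilon\le\epsilon_0$,*
$$n^*(r,\epsilon)\ \ge\ \frac{d\,r^2}{N^{C}} .$$

SM (A) contains the proof. The hard target is a superposition $\sum_j z_jv_j$ of $2R$ independent random blocks, each of Schmidt rank $\mathrm{poly}(N)$, where $R=r/\mathrm{poly}(N)$. Half of the amplitudes are random and follow one of two laws. These laws share their first $2N$ moments but put different mass at zero, so they give different ranks.

The main step is to show that a discriminator cannot single out a block. While its measurements are generic with respect to all blocks, removing any one block changes a shot by only $\mathrm{poly}(N)/(dR^2)$ in $\chi^2$ divergence. This in turn keeps the next measurement generic. The estimate also holds for complex amplitudes, so the acceptance probability is close to a low-degree polynomial in each $z_j$. The two laws can then be exchanged one amplitude at a time.

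For small ranks we use a simpler bound, which loses no power of $N$. It is proved in SM (B).

**Proposition 2.** *If $1\le r\le d/2$ and $0<\epsilon\le1/\sqrt2$, then $n^*(r,\epsilon)\ge d/40000$.*

## IV. A Matching Training Method

Draw a Gaussian matrix $G\in\mathbb C^{d\times m}$ with $m=O(r)$, and set $H=G^\dagger\rho_AG$. If $\psi$ has Schmidt rank at most $r$, then $\operatorname{Tr}(I-e^{-\beta H})\le r$ for all $\beta\ge0$. If $\psi$ is far from that rank, the trace is likely to exceed $r$ noticeably for a moderate $\beta$.

Algorithm 1 estimates a discretized version of this trace without learning $H$. It trains one vector $w$, whose mean is multiplied by $I-\eta H$ at each shot.

> **Algorithm 1: One training run**
>
> **Input:** $G\in\mathbb C^{d\times m}$; $\Gamma\ge1$; $\beta\ge1$.
> **Output:** a real number $Y$.
>
> 1. Set $T=\lceil400m^2\Gamma\beta^2\rceil$ and $\eta=\beta/T$. Draw $w_0\in\{\pm1\}^m$ uniformly.
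> 2. For $t=0,\dots,T-1$:
>    - Draw $j\in[m]$ and $\omega\in\{\pm1,\pm i\}$ uniformly, and set $x=w_t/\|w_t\|+\omega e_j$.
>    - On part $A$ of a fresh copy, measure the projector onto $Gx$. Let $y=1$ if it accepts and $y=0$ otherwise.
>    - Set $\xi_t=m\|w_t\|\,\|Gx\|^2\,y\,\omega e_j$ and $w_{t+1}=w_t-\eta\xi_t$. If $w_t=0$ or $Gx=0$, take $\xi_t=0$.
> 3. Return $Y=m-\operatorname{Re}w_0^\dagger w_T$.

**Lemma 3.** *Fix $G$ with $\|G\|^2\le\Gamma$ and $\operatorname{Tr}H\le100m$, and let $\alpha_1\ge\dots\ge\alpha_m$ be the eigenvalues of $H$. Then $0\le\eta\alpha_i\le1$,*
$$\mathbb EY=\sum_{i=1}^m\big(1-(1-\eta\alpha_i)^T\big),\qquad\text{and}\qquad\operatorname{Var}Y\le8m .$$

Averaging independent runs and comparing with a threshold gives the test.

**Theorem 4.** *For $1\le r<d$ and $0<\epsilon<1$,*
$$n^*(r,\epsilon)=O\!\left(\frac{d\,r^2\log^2(2/\epsilon)}{\epsilon^4}\right).$$
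*The test measures only rank-one projectors on part $A$.*

These statements are proved in SM (C) and SM (D). They bound the number of shots. We do not claim that the projectors have small circuits.

## V. Applications to the Entanglement Test

Taking $r=2^c$ gives the cost of each crossing gate.

**Corollary 5.** *Fix $0<\epsilon\le\min\{\epsilon_0,1/\sqrt2\}$ and a balanced cut. For a generator with free local gates and $c<N/2$ crossing CNOT gates,*
$$2^{N/2+2c}/N^C\ \le\ n^*\ \le\ O(2^{N/2+2c}).$$
*For $c=0$, the product test of [1], $n^*=\Theta(2^{N/2})$.*

Measuring all qubits in random bases reconstructs any pure state to constant accuracy from $O(2^N)$ copies [21]. The table compares the three models for a balanced cut and small constant $\epsilon$. A tilde hides $\mathrm{poly}(N)$ factors.

| Measurements | $r=1$ | $r\le d/2$ | $r=d/2$ |
|---|---|---|---|
| Collective [4]–[6] | $O(1)$ | $O(r^2)$ | $O(2^N)$ |
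| Single copy, full readout [9], [10], [21] | $\Theta(2^{N/4})$ | $O(2^N)$ | $O(2^N)$ |
| Single copy, one bit (this paper) | $\Theta(2^{N/2})$ | $\tilde\Theta(2^{N/2}r^2)$ | $\tilde\Theta(2^{3N/2})$ |

For the product test, the saving over tomography is only quadratic. For large ranks, the one-bit test costs more than tomography by a factor exponential in $N$.

**Corollary 6.** *Fix $0<\epsilon\le\epsilon_0$ and let $1\le r\le d/2$.*

1. *Adaptive single-copy tests with $k$ outcomes per shot need $\Omega\big(dr^2/(kN^C)\big)$ shots.*
2. *For a mixed state on $\mathbb C^d$, distinguishing rank at most $r$ from $\sum_{i>r}\lambda_i\ge\epsilon^2$ takes $dr^2$ adaptive one-bit shots, up to a factor $\mathrm{polylog}(d)$.*

*Proof.* For the first part we use rejection sampling, as in [22]. To simulate $\{M_i\}_{i\le k}$, choose $i$ uniformly, measure $\{M_i,I-M_i\}$, and repeat until $M_i$ occurs. The final index has the correct law, and the expected cost is $k$ shots. Stopping after $100kn$ shots in total adds error at most $0.01$, which a constant number of repetitions repairs.

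For the second part, a mixed-state test can be run on $\rho_A$ for a balanced cut, so Theorem 1 applies. The test of Theorem 4 uses only $\rho_A$. ∎

## VI. Conclusion

At small constant distance, an adversarial test of Schmidt rank $r\le d/2$ with one-bit readout takes $dr^2$ shots, up to a factor polynomial in the number of qubits. No choice of optimizer or discriminator circuit removes this cost. Reducing it substantially requires more output bits, quantum memory, coherent access to the source, or an extra promise on the target.

Two gaps remain. The factor $N^C$ leaves the dependence on $r$ undetermined when $r$ is a small power of $N$. Also, our lower bound does not grow as $\epsilon\to0$, so we do not know whether the factor $\epsilon^{-4}$ in Theorem 4 is necessary.

## Appendix: Supplemental Materials

A standard complex Gaussian vector $g$ is normalized by $\mathbb Egg^\dagger=I$.

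In the lower bounds we bound the difference between the acceptance probabilities of two ensembles. It suffices to do this for each random seed, so we assume that the protocol is deterministic. A *history* is a string of outcomes, and it determines the next POVM. We also assume that no effect is zero, since a trivial POVM can be replaced by $\{I/2,I/2\}$ with its outcome ignored.

For an effect $M$, write $q=\operatorname{Tr}M/D$, $M_A=\operatorname{Tr}_BM$ and $M_B=\operatorname{Tr}_AM$. From $0\preceq M\preceq I$, $0\preceq M_A\preceq d_BI$ and $0\preceq M_B\preceq d_AI$ we get
$$\frac{\operatorname{Tr}M^2}{D^2}\le\min\Big\{q^2,\frac qD\Big\},\qquad\frac{\operatorname{Tr}M_A^2}{D^2},\ \frac{\operatorname{Tr}M_B^2}{D^2}\le\min\Big\{q^2,\frac qd\Big\}.\tag{1}$$

### SM (A) Proof of Theorem 1

We use two known facts.

- **Hypercontractivity [23].** A real or complex polynomial $f$ of degree at most four in independent real Gaussians satisfies $\|f\|_s\le(s-1)^2\|f\|_2$ for $s\ge2$. With $s=20N$ and $L=800N^2$, Markov's inequality gives
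$$\Pr\big[|f|>L\|f\|_2\big]\le D^{-20}.\tag{2}$$
- **The Bai–Yin law [24].** The smallest singular value of a $k\times\lfloor3k/4\rfloor$ standard complex Gaussian matrix, divided by $\sqrt k$, tends in probability to $1-\sqrt{3/4}>1/10$. Deleting columns cannot decrease it.

Set $b=8L^2$. A *block* is a random vector
$$v=\frac1{\sqrt{bD}}\sum_{k=1}^bg_k\otimes g_k',$$
where $g_k\in\mathbb C^{d_A}$ and $g_k'\in\mathbb C^{d_B}$ are independent standard complex Gaussians. It has Schmidt rank at most $b$, and $\mathbb Evv^\dagger=I/D$.

Let $v_1,\dots,v_{2R}$ be independent blocks. Call $z\in\mathbb R^{2R}$ *admissible* if $z_j=1$ for $j\le R$ and $|z_j|\le N$ for $j>R$. Put
$$\Psi=\sum_{j=1}^{2R}z_jv_j,\qquad\psi=\Psi/\|\Psi\| .$$
For a given $n$-shot protocol, let $a(z)$ be its acceptance probability on $\psi$, averaged over the blocks. The theorem follows from two claims, which are proved afterwards.

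**Claim 7.** *There are absolute constants $C_1,C_2\ge1$ with the following property. Suppose $N^{C_1}\le R\le d$ and $1\le n\le dR^2/N^{C_2}$. Fix $j>R$ and admissible values of the other coordinates. Then $z_j\mapsto a(z)$ is within $3D^{-2}$ of a polynomial of degree at most $2N$, uniformly on $[-N,N]$.*

**Claim 8.** *There is an absolute constant $\gamma\in(0,1/2]$ such that, for every $N\ge2$, there are laws $\nu_0,\nu_1$ on $\{0\}\cup\{z\in\mathbb R:1\le|z|\le N\}$ with these properties:*

- *their first $2N$ moments agree, and their second moment is at most $1$;*
- *the probabilities $\pi_i=\nu_i(z\ne0)$ satisfy $\pi_1=\pi_0+\gamma$.*

*Proof of Theorem 1.* Let $\epsilon_0^2=\gamma/10^7$ and
$$R=\left\lfloor\frac r{b(1+\pi_0+\gamma/2)}\right\rfloor .$$
If $R<N^{C_1}$, or if $N$ is below an absolute constant, then $r\le N^{O(1)}$ and Proposition 2 gives the theorem. So assume that $N$ is large and $R\ge N^{C_1}$. Then $r/(4b)\le R\le r/b\le d$.

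Draw $z_{R+1},\dots,z_{2R}$ independently from $\nu_i$, and let $J$ be the number of nonzero coordinates of $z$. By Chebyshev's inequality, $J=(1+\pi_i+o(1))R$ with probability $1-o(1)$ as $N\to\infty$.

Under $\nu_0$ this gives $bJ\le r$, so $\tau_r(\psi)=0$ with probability at least $0.98$.

Under $\nu_1$ it gives $(1+\gamma/5)r\le bJ\le3r/2\le3d/4$. As a $d_A\times d_B$ matrix,
$$\Psi=(bD)^{-1/2}\,G_A\Lambda G_B^{\mathsf T}.$$
Here $G_A$ and $G_B$ are Gaussian with $bJ$ columns, and $\Lambda$ is diagonal with entries of modulus at least one. By the Bai–Yin law, with probability $1-o(1)$ this matrix has $bJ$ singular values that are each at least $1/(100\sqrt b)$. The squares of those after the first $r$ sum to at least
$$\frac{\gamma r}{5\cdot10^4\,b}\ge\frac{\gamma R}{5\cdot10^4}.$$
Also $\mathbb E\|\Psi\|^2\le2R$, so $\|\Psi\|^2\le200R$ with probability at least $0.99$. Hence $\tau_r(\psi)\ge\epsilon_0^2$ with probability at least $0.98$.

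A correct test therefore has $\mathbb E_{\nu_0}a-\mathbb E_{\nu_1}a\ge1/4$. Suppose that $n\le dR^2/N^{C_2}$, and change the laws of the $R$ random coordinates from $\nu_0$ to $\nu_1$ one at a time. By Claims 7 and 8, each change moves $\mathbb Ea$ by at most $6D^{-2}$. The total is at most $6R/D^2<1/4$, a contradiction. Thus $n>dR^2/N^{C_2}\ge dr^2/N^{O(1)}$. ∎

*Proof of Claim 7.* Let $\Psi_j=\Psi-z_jv_j$. For an effect $M$, write
$$x_j=\langle v_j|M|v_j\rangle,\qquad c_j=\langle v_j|M|\Psi_j\rangle,\qquad P_j=\langle\Psi_j|M|\Psi_j\rangle,\qquad h=\min\{q,\sqrt{q/d}\}.$$

**Step 1: generic effects.** Call $M$ *generic for $j$* if
$$|x_j-q|\le\frac h2+L\min\{q,\sqrt{q/D}\}\qquad\text{and}\qquad|c_j|\le L\sqrt{P_j/D}.\tag{3}$$

Let $S_A$ and $S_B$ swap two copies of $A$ and of $B$. Wick's formula gives
$$\mathbb E(vv^\dagger)^{\otimes2}=D^{-2}\big(I+S_AS_B+(S_A+S_B)/b\big).$$
So $\mathbb Ex_j=q$, and by (1),
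$$\operatorname{Var}x_j\le\min\{q^2,q/D\}+2h^2/b .$$
With the other blocks fixed, $\mathbb E|c_j|^2=\|M\Psi_j\|^2/D\le P_j/D$. Since $L\sqrt{2/b}=1/2$, inequality (2) shows that, for fixed $M$ and fixed $(v_i)_{i\ne j}$,
$$\Pr_{v_j}[M\text{ is not generic for }j]\le2D^{-20}.\tag{4}$$

Call a POVM *generic* if both of its effects are generic for all $j\le2R$.

**Step 2: a generic POVM barely detects one block.** Define the reference state
$$\sigma_j=\frac{\Psi_j\Psi_j^\dagger+I/D}{W},\qquad W=\|\Psi_j\|^2+1 .$$
It depends on neither $v_j$ nor $z_j$. For $\zeta\in\mathbb C$, set
$$P_j^\zeta(M)=P_j+2\zeta\operatorname{Re}c_j+\zeta^2x_j .$$
For a POVM $\{M_0,M_1\}$, put
$$s_y=\operatorname{Tr}(M_y\sigma_j)>0,\qquad p_y^\zeta=P_j^\zeta(M_y)/P_j^\zeta(I).$$
At $\zeta=z_j$, the numbers $p_y^\zeta$ are the true outcome probabilities.

Call the POVM *$j$-regular* if, for all $|\zeta|\le2N$,
$$P_j^\zeta(I)\ne0\qquad\text{and}\qquad\sum_y\frac{|p_y^\zeta|^2}{s_y}\le1+\frac{N^{C_2}}{dR^2}.\tag{5}$$
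This property does not depend on $z_j$. We show that a generic POVM is $j$-regular for every $j\le2R$.

In this step, $\tilde O(X)$ denotes a quantity of modulus at most $N^{O(1)}X$, with an absolute exponent that does not depend on $C_1$ or $C_2$. Fix one effect $M$ of a generic POVM, and put
$$P=\langle\Psi|M|\Psi\rangle,\qquad Q_j=P_j+q,\qquad Z=\sum_iz_i^2\in[R,2N^2R],\qquad\Delta=\sqrt{\frac{P+q}{Rd}}.$$

By (3), $x_j\le2Lq$. The triangle inequality gives $|\sqrt P-\sqrt{P_j}|\le N\sqrt{x_j}$. Hence $Q_j$ and $P+q$ agree up to a factor $N^{O(1)}$, for every $j$. Since $D\ge Rd$, (3) now gives
$$c_j=\tilde O(\Delta),\qquad|x_j-q|\le h/2+\tilde O(\Delta).$$
Insert these bounds in the identity $P=\sum_j(z_j^2x_j+z_jc_j)$ and use $\sum_j|z_j|\le2NZ$. We obtain
$$|P/Z-q|\le h/2+\Delta',\qquad\text{where }0\le\Delta'=\tilde O(\Delta).$$

If $q\le4\Delta'$, then $h\le4\Delta'$. Otherwise $P/Z\ge q-q/2-q/4=q/4$, and so
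$$h\le\sqrt{q/d}\le2\sqrt{P/(Zd)}\le2\Delta .$$
In both cases $h=\tilde O(\Delta)$. Therefore
$$c_j=\tilde O(\Delta),\qquad x_j=q+\tilde O(\Delta),\qquad P/Z=q+\tilde O(\Delta).\tag{6}$$

Let $Z_j=Z-z_j^2+1\ge R$. Combining (6) with $P=P_j+2z_j\operatorname{Re}c_j+z_j^2x_j$ gives $Q_j=Z_jq+\tilde O(R\Delta)$. Equivalently,
$$q=Q_j/Z_j+\tilde O\big(\sqrt{Q_j/(Rd)}\big).\tag{7}$$
For $|\zeta|\le2N$, equations (6) and (7) yield
$$P_j^\zeta(M)=Q_j+(\zeta^2-1)q+\tilde O(\Delta)=\theta Q_j+\tilde O\big(\sqrt{Q_j/(Rd)}\big),\tag{8}$$
where $\theta=1+(\zeta^2-1)/Z_j$. The number $\theta$ does not depend on $M$, and $|\theta|\ge1/2$ if $C_1$ is large enough.

Now apply these estimates to both effects, noting that $Q_j(M_y)=Ws_y$. Summing (7) over $y$ gives
$$1=W/Z_j+\tilde O\big(\sqrt{W/(Rd)}\big).$$
If $W<R/2$, the right side would be at most $1/2+\tilde O(d^{-1/2})$. This is less than one for large $C_1$, because $d\ge N^{C_1}$. Thus $W\ge R/2$, and (8) becomes
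$$\frac{P_j^\zeta(M_y)}{\theta W}=s_y+u_y,\qquad u_y=\tilde O\Big(\sqrt{\frac{s_y}{dR^2}}\Big).$$

Put $u=u_0+u_1$. For large $C_1$ we have $|u|\le1/2$, so $P_j^\zeta(I)=\theta W(1+u)\ne0$. Moreover $p_y^\zeta-s_y=(u_y-s_yu)/(1+u)$. Since $\sum_yp_y^\zeta=1$,
$$\sum_y\frac{|p_y^\zeta|^2}{s_y}=1+\sum_y\frac{|p_y^\zeta-s_y|^2}{s_y}=1+\tilde O\Big(\frac1{dR^2}\Big).$$
This is (5) for a suitable $C_2$.

**Step 3: the protocol stays generic.** For a history $\mathbf y$ of length $t\le n$, let $p_j^\zeta(\mathbf y)$ and $s_j(\mathbf y)$ be the products of the one-step quantities along it. Call the history generic, or $j$-regular, if all $t$ of its POVMs are. Fix the blocks. Induction on $t$, using (5) and the bound on $n$, gives
$$\sum_{\mathbf y\ j\text{-regular}}\frac{|p_j^\zeta(\mathbf y)|^2}{s_j(\mathbf y)}\le(1+1/n)^t\le4 .$$
By Cauchy–Schwarz, every set $\mathcal S$ of $j$-regular histories of length $t$ satisfies
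$$\sum_{\mathbf y\in\mathcal S}|p_j^\zeta(\mathbf y)|\le2\sqrt{s_j(\mathcal S)}\qquad(|\zeta|\le2N).\tag{9}$$

For $t<n$, let $\mathcal B_{j,t}$ be the set of histories of length $t$ whose next POVM has an effect that is not generic for $j$. A fixed history determines that POVM, and $s_j(\mathbf y)$ does not depend on $v_j$. So (4) gives $\mathbb E\,s_j(\mathcal B_{j,t})\le4D^{-20}$.

By Step 2, we may apply (9) with $\zeta=z_j$ to the generic histories in $\mathcal B_{j,t}$. By Jensen's inequality, their true probability, averaged over the blocks, is at most $4D^{-10}$.

Every non-generic history has a generic prefix in some $\mathcal B_{j,t}$. There are $2Rn\le2D^2$ pairs $(j,t)$. Hence, for every admissible $z$,
$$\Pr[\text{the full history is not generic}]\le8D^{-8}\le D^{-2}.\tag{10}$$

**Step 4: polynomial approximation.** Fix $j>R$ and the other coordinates of $z$. Define
$$F(\zeta)=\mathbb E\sum_{\substack{\mathbf y\text{ accepted}\\ \mathbf y\ j\text{-regular}}}p_j^\zeta(\mathbf y).$$
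The set of summation depends on neither $\zeta$ nor $z_j$. By (5) and (9), each inner sum is holomorphic and bounded by $2$ on $|\zeta|<2N$. The same is then true of $F$.

Generic histories are $j$-regular, so (10) gives $|a(z)-F(z_j)|\le D^{-2}$ for every $z_j\in[-N,N]$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $2N$ has error at most $2\sum_{k>2N}2^{-k}=2D^{-2}$ on that interval. Adding the two errors proves the claim. ∎

*Proof of Claim 8.* Take the nodes $\mathcal X=\{2,3\}\cup\{k^2:1\le k\le N\}$, and set
$$\ell_x=\prod_{x'\in\mathcal X\setminus\{x\}}\frac{x'}{x'-x}.$$
Lagrange interpolation at zero gives $\sum_x\ell_x=1$ and $\sum_x\ell_xx^l=0$ for $1\le l\le N$. Direct evaluation gives
$$|\ell_{k^2}|=\frac{2(N!)^2}{(N-k)!\,(N+k)!}\cdot\frac6{|k^2-2|\,|k^2-3|}\le\frac{12}{|k^2-2|\,|k^2-3|},$$
and
$$|\ell_2|,\ |\ell_3|\le3\prod_{k\ge2}\frac{k^2}{k^2-3}<\infty .$$
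Hence $\sum_xx|\ell_x|\le1/\gamma$ for an absolute constant $\gamma\in(0,1/2]$.

Let $z^2=x$ with probability $\gamma\max\{\ell_x,0\}$ under $\nu_1$, and with probability $\gamma\max\{-\ell_x,0\}$ under $\nu_0$. Place the remaining mass at zero, and give $z$ a uniformly random sign. These are probability laws with second moment at most one. Their odd moments vanish, and their even moments agree up to order $2N$. Finally, $\pi_1-\pi_0=\gamma\sum_x\ell_x=\gamma$. ∎

### SM (B) Proof of Proposition 2

Let $\psi$ be any fixed pure state rotated by independent Haar unitaries on $A$ and $B$. Put $x=\langle\psi|M|\psi\rangle$, so that $\mathbb Ex=q$.

The state $\mathbb E(\psi\psi^\dagger)^{\otimes2}$ is a mixture of the normalized projectors $\frac14(I+S_A)(I+S_B)$ and $\frac14(I-S_A)(I-S_B)$. Each projector has rank at least $D^2(1-1/d)^2/4$. By (1) and $d\ge2$,
$$\mathbb Ex^2\le(1-1/d)^{-2}(q^2+3q/d)\le q^2+18q/d .$$
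For a fixed POVM, the quantity $\chi^2=\sum_y(x_y-q_y)^2/q_y$ therefore has mean at most $36/d$.

Let $p$ and $s$ be the laws of the history on $\psi$ and on $I/D$. Let $\mathcal G$ be the set of histories along which these $\chi^2$ values sum to at most $0.01$. Since $s$ does not depend on $\psi$, Markov's inequality gives $\mathbb E\,s(\mathcal G^c)\le3600n/d$.

Let $\tilde p$ follow $p$ while the running sum, including the current shot, is at most $0.01$, and follow $s$ afterwards. Backward induction on the history gives $\sum\tilde p^2/s\le e^{0.01}$, so $d_{\rm TV}(\tilde p,s)\le0.051$. Also $\tilde p=p$ on $\mathcal G$. For $n\le d/40000$ it follows that
$$\mathbb E\,d_{\rm TV}(p,s)\le0.051+0.09<1/6 .$$

Apply this to a product state and to a maximally entangled state, which has $\tau_r\ge1/2$. Their averaged acceptance probabilities differ by less than $1/3$, so the protocol is not a correct test. ∎

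### SM (C) Proof of Lemma 3

The choice of $T$ ensures
$$\eta\|H\|\le1,\qquad4m^2\Gamma\eta\le1,\qquad4m\Gamma\eta^2\operatorname{Tr}H\le1/T.\tag{11}$$

Condition on the past, and write $w=w_t$ and $u=w/\|w\|$. Given $x$, the mean of $y\|Gx\|^2$ is
$$x^\dagger Hx=u^\dagger Hu+H_{jj}+\bar\omega(Hu)_j+\omega\overline{(Hu)_j}.$$
Using $\mathbb E\omega=\mathbb E\omega^2=0$ and $\|Gx\|^2\le4\Gamma$, we get, for each coordinate $k$,
$$\mathbb E\xi_t=Hw,\qquad\mathbb E|\xi_{t,k}|^2\le4m\Gamma\big(w^\dagger Hw+H_{kk}\|w\|^2\big).\tag{12}$$
By (11) and (12),
$$\mathbb E\big[\|w_{t+1}\|^2\,\big|\,\text{past}\big]\le(1+1/T)\|w_t\|^2-\eta\,w_t^\dagger Hw_t .$$
Iterating and telescoping from $\|w_0\|^2=m$ gives
$$\mathbb E\big[\|w_t\|^2\,\big|\,w_0\big]\le em,\qquad\eta\sum_{t<T}\mathbb E\,w_t^\dagger Hw_t\le em.\tag{13}$$

Put $B_t=(I-\eta H)^t$ and $f_t=B_{T-1-t}w_0$. Then
$$w_0^\dagger w_T=w_0^\dagger B_Tw_0-\eta\sum_{t<T}f_t^\dagger(\xi_t-Hw_t).$$
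The first term has mean $\operatorname{Tr}B_T$ and variance at most $2\|B_T\|_F^2\le2m$. The remaining terms are martingale differences, which proves the formula for $\mathbb EY$.

We have $\|f_t\|^2\le m$ and $\mathbb E|f_{t,k}|^2\le1$, and $f_t$ depends only on $w_0$. Since $\xi_t$ has at most one nonzero coordinate, (11)–(13) bound the total variance of the martingale terms by
$$4m\Gamma\eta^2\sum_{t<T}\Big(m\,\mathbb E\,w_t^\dagger Hw_t+em\operatorname{Tr}H\Big)\le2em .$$
Hence $\operatorname{Var}Y\le(2+2e)m\le8m$. ∎

### SM (D) Proof of Theorem 4

We use a standard concentration estimate. There is an integer $C_0\ge1$ with the following property. If $g_i\in\mathbb C^k$ are independent standard Gaussians, and the weights $a_i\ge0$ have sum $S\ge C_0k\max_ia_i$, then
$$\Pr\Big[\tfrac S2I\preceq\sum_ia_ig_ig_i^\dagger\preceq\tfrac{3S}2I\Big]\ge0.99.\tag{14}$$
Indeed, by Bernstein's inequality the quadratic form at a fixed unit vector deviates from $S$ by more than $S/4$ with probability at most $2\exp(-\Omega(S/\max_ia_i))$. A union bound over a $1/4$-net of size $81^k$ gives (14); see [25, Sections 2.8 and 4.4].

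**The test.** Let $\delta=\epsilon^2$, $m=2C_0r$ and $\Gamma=\frac32\max\{d,C_0m\}=O(d)$. Draw a standard complex Gaussian $G\in\mathbb C^{d\times m}$. Consider the pairs
$$(s_1,\mu_1)=\Big(\big\lceil\max\{\delta r/2,\sqrt r\}\big\rceil,\ \frac\delta{4C_0}\Big),\qquad(s_2,\mu_2)=\Big(1,\ \frac{\delta\sqrt r}2\Big),$$
and discard the second if $\mu_2\ge1$. For each remaining pair $(s,\mu)$, note that $s\le r$, and set $\beta=\ln(4r/s)/\mu\ge1$. Average $\lceil12800m/s^2\rceil$ independent runs of Algorithm 1. Reject if, for some pair, the average exceeds $r+s/4$.

**Cost.** One run uses $O(dr^2\beta^2)$ shots. The first pair has $\beta=O(\delta^{-1}\log(2/\delta))$ and needs $O(1)$ runs. The second pair is used only when $r<4/\delta^2$. It has $\beta=O(\delta^{-1}r^{-1/2}\log(2/\delta))$ and needs $O(r)$ runs. Both costs are $O(dr^2\delta^{-2}\log^2(2/\delta))$.

**Accuracy.** In the eigenbasis of $\rho_A$,
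$$H=\sum_i\lambda_ig_ig_i^\dagger,\qquad G^\dagger G=\sum_ig_ig_i^\dagger,$$
with independent standard Gaussians $g_i\in\mathbb C^m$. By (14), after adding further vectors if $d<C_0m$, we have $\|G\|^2\le\Gamma$ with probability at least $0.99$. By Markov's inequality, $\operatorname{Tr}H\le100m$ with probability at least $0.99$. On these events, Lemma 3 and Chebyshev's inequality place each average within $s/4$ of $\mathbb EY$, strictly, except with probability $0.01$.

**Completeness.** If $\tau_r(\psi)=0$, then $H$ has rank at most $r$. Thus $\mathbb EY\le r$, and the test accepts with probability at least $0.96$.

**Soundness.** Suppose $\tau_r(\psi)\ge\delta$. It is enough to show that $\alpha_{r+s}\ge\mu$ with probability at least $0.99$ for one of the pairs in use. In that event,
$$\mathbb EY\ge(r+s)(1-e^{-\beta\mu})=(r+s)\Big(1-\frac s{4r}\Big)\ge r+\frac s2 .$$

For a fixed $l\le\min\{2r,d\}$, we have $H\succeq\lambda_l\sum_{i\le l}g_ig_i^\dagger$. The $l\times l$ Gram matrix of these vectors is a sum of $m\ge C_0l$ independent Gaussian rank-one terms. Hence (14) gives
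$$\Pr[\alpha_l\ge m\lambda_l/2]\ge0.99.\tag{15}$$

Let $S=\sum_{i\ge r+s_1}\lambda_i$. There are three cases.

1. Suppose $S\ge\delta/2$ and $S\ge C_0m\lambda_{r+s_1}$. Then (14) gives $H\succeq(\delta/4)I$, so $\alpha_{r+s_1}\ge\mu_1$.
2. Suppose $S\ge\delta/2$ and $S<C_0m\lambda_{r+s_1}$. Then (15) gives $\alpha_{r+s_1}\ge S/(2C_0)\ge\mu_1$.
3. Suppose $S<\delta/2$. Then $(s_1-1)\lambda_{r+1}>\delta/2$. Since $\lambda_{r+1}\le1/r$, the definition of $s_1$ forces $\delta r/2<s_1-1<\sqrt r$. Thus $\mu_2<1$ and $\lambda_{r+1}\ge\delta/(2\sqrt r)$. Now (15) gives $\alpha_{r+1}\ge\mu_2$.

In every case the test rejects with probability at least $0.95$. ∎
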